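# On sharp sufficient conditions for global solutions in Tucker and one-component PARAFAC models

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Henrion showed that a stationary (2,2,2) core array is a global solution of the leading-entry problem if its largest squared entry is at least nine times the next one. This result is extended to the Tucker model for real $N$-way arrays of any order and with any numbers of components. A stationary solution whose core has full multilinear rank is shown to be global if $N$ ratios of matrix singular values satisfy one explicit inequality. No weaker condition on these ratios is valid for all orders. In particular, such a Tucker3 solution is global if its residual sum of squares is at most two thirds of the smallest eigenvalue of the core. For one component, the best possible replacement of the number nine is found for every three-way order; it is $4.903\ldots$ for (2,2,2). If the residual is measured in the spectral norm instead, the exact threshold is $\cot^2(\pi/2N)$.

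## 1. INTRODUCTION

Let $\mathbf X$ be a real $N$-way array, $N\ge3$. Fitting a Tucker model with $r_k$ components in mode $k$ means solving

$$\min\{\|\mathbf X-\mathbf Y\|^2\mid \operatorname{rank}\mathbf Y_{(k)}\le r_k,\ k=1,\dots,N\}\tag{1}$$

where $\|\cdot\|^2$ is the sum of squares and $\mathbf Y_{(k)}$ is the unfolding whose rows are indexed by mode $k$. The case $r_1=\dots=r_N=1$ is one-component PARAFAC. Even this case is NP-hard [1], and alternating least squares [2] can only be expected to deliver stationary points. One would therefore like to recognize a global solution by a simple test, once it has been computed.

Henrion [3] gave such a test for one component and order (2,2,2). If a core satisfies the necessary conditions and its leading squared entry is at least nine times the second one, then no orthogonal transformation can enlarge the leading entry. He reported on numerical grounds that five suffices, and indicated the value 25 for order (3,3,3).

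Later results of this type arose in other fields. A lemma of Yuan and Zhang on the nuclear norm implies that a stationary one-component solution is global if the spectral norm of the residual is at most $1/2$ times the modulus of the leading entry for $N=3$ [4], or $2/(N(N-1))$ times that modulus in general [5]. Guan, Jiang and Li [6, Conjecture 5.12(i)] conjectured that $1/2$ may be replaced by $1/\sqrt3$. In a quantum setting, Bakshi *et al.* [7, Section 4] showed that a stationary product state with a fit above $2/3$ is globally optimal. Semidefinite relaxations [8] also yield certificates, at the cost of solving a larger optimization problem. For several components there is the upper bound on the fit in Reference [9], which certifies a solution only when it is attained. There are also local curvature estimates for the feasible set of (1) [10], which were not designed to give sharp constants.

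Our main result, Theorem 1, is a test for problem (1) with arbitrary $N$ and $r_k$. It applies to stationary solutions with a core of full multilinear rank and needs only $2N$ singular values of matrices. Henrion's theorem is a special case. The test is best possible in terms of the ratios it uses, both for one component and for $r\ge3$ components per mode in arrays of order $(2r,\dots,2r)$. Two further theorems give exact thresholds for the leading-entry problem. Theorem 2 treats Henrion's ratio for all three-way orders. Theorem 3 treats the spectral norm for all $N$, proves the conjecture just mentioned, and gives the exact worst-case loss when the threshold is missed.

Section 2 fixes the notation and recalls the necessary conditions. Section 3 deals with the Tucker problem and Section 4 with the leading-entry criterion.

## 2. THE TUCKER MODEL AND LEADING BLOCKS OF CORE ARRAYS

Given orthonormal component matrices for $\mathbf X$, we complete them to square orthogonal matrices and transform $\mathbf X$ accordingly. The result is an array $\mathbf C$ of order $(s_1,\dots,s_N)$, say. The arrays obtainable in this way form the *orbit* of $\mathbf C$.

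Let $P_k$ be the operator which sets to zero all entries whose $k$th index exceeds $r_k$, and let $Q_k=I-P_k$. We put

$$\mathbf G=P_1\cdots P_N\mathbf C,\qquad \mathbf R=\mathbf C-\mathbf G,\qquad \mathbf R_k=P_1\cdots P_{k-1}Q_k\mathbf C$$

The *leading block* $\mathbf G$ is the Tucker core bordered by zeros, and $\mathbf R=\mathbf R_1+\dots+\mathbf R_N$ is the residual. The part $\mathbf R_k$ holds the entries for which $k$ is the first mode whose index lies outside the block. The given components solve (1) exactly when $\mathbf G$ solves (1) for the data $\mathbf C$. Equivalently, $\mathbf C$ maximizes the sum of squares of the leading block on its orbit.

Differentiating this sum of squares along rotations of mode $k$ gives the usual necessary conditions

$$(\mathbf R_k)_{(k)}\,\mathbf G_{(k)}^{\mathrm T}=0\qquad(k=1,\dots,N)\tag{2}$$

We call $\mathbf C$ *stationary* if (2) holds. For one component the block is a single entry $c=c_{1\ldots1}$, which we assume to be non-zero. Then (2) says that all entries with exactly one index different from 1 vanish. These are the conditions (9) of Reference [3].

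We write $\langle\cdot,\cdot\rangle$ for the entry-wise inner product and set

$$\mathbf C(\mathbf x_1,\dots,\mathbf x_N)=\langle\mathbf C,\mathbf x_1\otimes\dots\otimes\mathbf x_N\rangle,\qquad\|\mathbf C\|_{\rm sp}=\max_{\|\mathbf x_1\|=\dots=\|\mathbf x_N\|=1}|\mathbf C(\mathbf x_1,\dots,\mathbf x_N)|$$

For a matrix, this *spectral norm* is the largest singular value. For an array, its square is the largest squared entry occurring on the orbit. Hence $c$ realizes a global maximum of the leading-entry criterion if and only if $\|\mathbf C\|_{\rm sp}=|c|$. Table I compares earlier and present sufficient conditions for this property.

**Table I.** Factor by which $c^2$ has to exceed the indicated quantity in a stationary core. All factors in the last column are best possible

| Quantity | Case | Earlier | This paper |
|---|---|---|---|
| Second squared entry | (2,2,2) | 9 [3] | $4.903\ldots$ |
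| Second squared entry | (3,3,3) | 25, without proof [3] | $12+8\sqrt2$ |
| Squared spectral norm of $\mathbf R$ | $N=3$ | 4 [4] | 3 |
| Squared spectral norm of $\mathbf R$ | $N\ge4$ | $N^2(N-1)^2/4$ [5] | $\cot^2(\pi/2N)$ |
| Sum of squares of $\mathbf R$ | any $N$ | 2 [7] | $2(N-1)/N$ |

## 3. GLOBAL SOLUTIONS OF THE TUCKER PROBLEM

### 3.1. A sufficient condition in terms of singular values

Let $\sigma_k$ be the $r_k$th singular value of $\mathbf G_{(k)}$. The core has *full multilinear rank* if all $\sigma_k$ are positive. In that case we define

$$\varepsilon_k=\|(\mathbf R_k)_{(k)}\|_{\rm sp}/\sigma_k$$

and combine these ratios by the recursion

$$a_{N+1}=0,\qquad a_k=\tfrac12\Big(a_{k+1}+\sqrt{a_{k+1}^2+4\varepsilon_k^2}\Big)\quad(k=N,\dots,1)\tag{3}$$

Note that a stationary one-component solution always has $\varepsilon_N=0$.

**Theorem 1**

(i) Let $\mathbf C$ be stationary with a core of full multilinear rank. Then every $\mathbf Y$ which is feasible in (1) satisfies

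$$\|\mathbf C-\mathbf Y\|^2\ge\|\mathbf C-\mathbf G\|^2+(1-a_1)\|\mathbf Y-\mathbf G\|^2\tag{4}$$

In particular, $\mathbf G$ is a global solution if $a_1\le1$, and it is the only one if $a_1<1$.

(ii) Let $\varepsilon_1,\dots,\varepsilon_N\ge0$ be any numbers with $a_1>1$. Let $r\ge3$, or let $r=1$ and $\varepsilon_N=0$. Then there is a stationary array of order $(2r,\dots,2r)$, with a core of order $(r,\dots,r)$ and full multilinear rank, which has these ratios and for which $\mathbf G$ is not even a local solution.

The proof treats one mode at a time, using the splitting familiar from the sequentially truncated higher-order SVD [11]. Each step rests on the following lemma, whose last estimate is a standard subspace perturbation argument (cf. Reference [12]).

**Lemma 1**

Let $G,A,Z,R$ be matrices of the same order. Suppose that $G$ has rank $r$ and smallest positive singular value $\sigma$, that $RG^{\mathrm T}=0$, and that the rows of $A$ and $Z$ together span a space of dimension at most $r$. Then

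$$\langle R,Z\rangle\le\sigma^{-1}\|R\|_{\rm sp}\,\|Z\|\,\|A-G\|$$

*Proof*

Let $U$ be the orthogonal projector onto the row space of $G$. Let $V$ be an orthogonal projector of rank $r$ whose range contains the rows of $A$ and $Z$. From $R=R(I-U)$ and $Z=ZV$ we get

$$\langle R,Z\rangle=\langle R(I-U)V,Z\rangle\le\|R\|_{\rm sp}\,\|(I-U)V\|\,\|Z\|$$

Since both projectors have rank $r$,

$$\|(I-U)V\|^2=r-\operatorname{tr}UV=\|U(I-V)\|^2$$

Finally, $G^{\mathrm T}G-\sigma^2U$ is positive semidefinite and $A(I-V)=0$, so

$$\sigma\|U(I-V)\|\le\|G(I-V)\|=\|(G-A)(I-V)\|\le\|G-A\|\qquad\blacksquare$$

*Proof of Theorem 1*

(i) Put $\mathbf Y_0=\mathbf Y$ and $\mathbf Y_k=P_k\mathbf Y_{k-1}$, and define

$$d_k=\|\mathbf Y_k-\mathbf G\|,\qquad z_k=\|Q_k\mathbf Y_{k-1}\|$$

The array $\mathbf Y_{k-1}-\mathbf G$ is the orthogonal sum of $\mathbf Y_k-\mathbf G$ and $Q_k\mathbf Y_{k-1}$. Hence $d_{k-1}^2=d_k^2+z_k^2$.

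The matrix $(\mathbf Y_{k-1})_{(k)}$ arises from $\mathbf Y_{(k)}$ by setting columns to zero, so its rank is at most $r_k$. Its row space contains the rows of the mode-$k$ unfoldings of $\mathbf Y_k$ and $Q_k\mathbf Y_{k-1}$. We take these two unfoldings as $A$ and $Z$ in Lemma 1, with $G=\mathbf G_{(k)}$ and $R=(\mathbf R_k)_{(k)}$. By (2) the lemma applies and gives

$$\langle\mathbf R_k,\mathbf Y\rangle=\langle\mathbf R_k,Q_k\mathbf Y_{k-1}\rangle\le\varepsilon_kz_kd_k$$

By (3), $a_k$ is the largest eigenvalue of $\begin{pmatrix}0&\varepsilon_k\\\varepsilon_k&a_{k+1}\end{pmatrix}$. Therefore

$$2\varepsilon_kz_kd_k+a_{k+1}d_k^2\le a_k(z_k^2+d_k^2)=a_kd_{k-1}^2\tag{5}$$

Summation over $k$ yields $2\langle\mathbf R,\mathbf Y\rangle\le a_1d_0^2$. Because $\langle\mathbf R,\mathbf G\rangle=0$, we also have

$$\|\mathbf C-\mathbf Y\|^2-\|\mathbf C-\mathbf G\|^2=\|\mathbf Y-\mathbf G\|^2-2\langle\mathbf R,\mathbf Y\rangle\tag{6}$$

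and (4) follows.

(ii) We now regard $z_1,\dots,z_{N+1}\ge0$ as free variables and put $d_k=(\sum_{j>k}z_j^2)^{1/2}$. Each matrix used in (5) has a non-negative leading eigenvector, so equality can be achieved in (5) successively for $k=1,\dots,N$. Thus

$$a_1=\max\Big\{2\sum_{k=1}^N\varepsilon_kz_kd_k\ \Big|\ d_0=1\Big\}\tag{7}$$

As $a_1>1$, we can fix strictly positive $z_j$ with $d_0=1$ and $2\sum\varepsilon_kz_kd_k>1$.

Let first $r\ge3$. With co-ordinate vectors $\mathbf e_i\in\mathbb R^{2r}$, and with $i+1$ and $i+2$ taken cyclically in $\{1,\dots,r\}$, set

$$\mathbf G=\sum_{i=1}^r\mathbf e_i\otimes\dots\otimes\mathbf e_i,\qquad\mathbf H=\sum_{i=1}^r\mathbf e_i\otimes\mathbf e_{i+1}\otimes\mathbf e_{i+2}\otimes\mathbf e_i^{\otimes(N-3)}$$

Let $J_k$ act in mode $k$ by sending $\mathbf e_i$ to $\mathbf e_{r+i}$ for $i\le r$, and to zero otherwise. Define $\mathbf C=\mathbf G+\sum_k\mathbf R_k$ by

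$$\mathbf R_k=\varepsilon_kJ_k\mathbf F_k,\qquad\mathbf F_k=\frac1{d_k}\Big(\sum_{j=k+1}^Nz_jJ_j\mathbf G+z_{N+1}\mathbf H\Big)$$

These $\mathbf R_k$ are indeed the parts of the residual defined in Section 2, and all $\sigma_k$ equal one.

Each non-zero position of $\mathbf F_k$ differs from each non-zero position of $\mathbf G$ in some mode other than $k$. This gives (2). Any two non-zero positions of $\mathbf F_k$ differ in at least two modes, so the $r$ non-zero rows of $(\mathbf F_k)_{(k)}$ have disjoint supports. Each of these rows has length one. Hence the ratios of $\mathbf C$ are the prescribed $\varepsilon_k$.

Now consider the feasible arrays

$$\mathbf Y(t)=(I+tz_1J_1)\cdots(I+tz_NJ_N)(\mathbf G+tz_{N+1}\mathbf H)$$

The arrays obtained by applying products of distinct $J_k$ to $\mathbf G$ or $\mathbf H$ are mutually orthogonal, each with sum of squares $r$. Consequently

$$\|\mathbf Y(t)-\mathbf G\|^2=rt^2+O(t^4),\qquad\langle\mathbf R,\mathbf Y(t)\rangle=rt^2\sum_k\varepsilon_kz_kd_k$$

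By (6), $\mathbf Y(t)$ fits strictly better than $\mathbf G$ for all small $t\ne0$.

If $r=1$ and $\varepsilon_N=0$, we replace $(z_N,z_{N+1})$ by $(d_{N-1},0)$, which does not change the sum in (7). The same construction then works with $\mathbf H$ omitted and $\mathbf R_N=0$. ■

The modes may be numbered in any way, and it is enough that one numbering passes the test. For three-way arrays with $\varepsilon_1<1$, the condition $a_1\le1$ reads

$$\varepsilon_1^2+\frac{\varepsilon_2^2}{1-\varepsilon_1^2}+\varepsilon_3\le1\tag{8}$$

For one component it becomes $\varepsilon_1^2+\varepsilon_2\le1$. In the (2,2,2) case this is

$$\frac{c_{212}^2+c_{221}^2+c_{222}^2}{c_{111}^2}+\frac{|c_{122}|}{|c_{111}|}\le1$$

Under the hypothesis of Reference [3] the left-hand side is at most $2/3$, so Henrion's theorem follows. The test also certifies the core

$$\left(\begin{array}{cc|cc}c_{111}&c_{112}&c_{211}&c_{212}\\c_{121}&c_{122}&c_{221}&c_{222}\end{array}\right)=\left(\begin{array}{cc|cc}4&0&0&2\\0&1&2&2\end{array}\right)$$

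whose two largest squared entries have a ratio of only four.

For an example with two components per mode, take

$$\mathbf C=\left(\begin{array}{ccc|ccc|ccc}5&0&0&0&0&1&0&1&1\\0&0&1&0&5&0&1&0&1\\0&1&1&1&0&1&1&1&1\end{array}\right)$$

This array satisfies (2), and $(\varepsilon_1^2,\varepsilon_2^2,\varepsilon_3^2)=(7,4,2)/25$. The left-hand side of (8) is below $0.79$. Thus the leading (2,2,2) block is the unique global Tucker3 solution.

### 3.2. A sufficient condition in terms of the fit

A weaker form of the test needs only the core and the residual sum of squares.

**Corollary 1**

Let $\mathbf C$ be stationary with a core of full multilinear rank. Then $\mathbf G$ is a global solution if

$$\|\mathbf R\|^2\le\frac{N+1}{2N}\min_k\sigma_k^2$$

For one component it suffices that $\|\mathbf R\|^2\le\frac N{2(N-1)}c^2$, and this latter constant is best possible.

*Proof*

For $d_0=1$ we have

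$$\sum_{k=1}^Nz_k^2d_k^2=\frac12\Big(1-\sum_{j=1}^{N+1}z_j^4\Big)\le\frac N{2(N+1)}$$

The Cauchy–Schwarz inequality in (7) gives $a_1^2\le\frac{2N}{N+1}\sum\varepsilon_k^2$. Since $\sum\varepsilon_k^2\le\|\mathbf R\|^2/\min\sigma_k^2$, the first assertion follows.

If $\varepsilon_N=0$, the recursion (3) has one step less, and so $a_1^2\le\frac{2(N-1)}N\sum\varepsilon_k^2$. Equality holds when $\varepsilon_k$ is proportional to $\sqrt{N-k}$, as one sees by taking $z_1=\dots=z_N$ and $z_{N+1}=0$. The arrays of Theorem 1(ii) with $r=1$ have $c=1$ and $\|\mathbf R\|^2=\sum\varepsilon_k^2$. They show that the constant cannot be increased. ■

For instance, a stationary one-component solution for a three-way array of any order is global as soon as it explains $4/7$ of the total sum of squares. We do not claim that the first constant of the corollary is optimal.

## 4. EXACT THRESHOLDS FOR THE 'LEADING-ENTRY' CRITERION

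### 4.1. The leading-pair ratio of three-way cores

Let $\mathbf C$ be a three-way core with its largest squared entry in position (1,1,1). Its *leading-pair ratio* [3], written $\rho(\mathbf C)$ here, is $c_{111}^2$ divided by the largest of the other squared entries. Assume that all $s_k\ge2$ and put $m_k=s_k-1$. Let $\xi$ be the unique positive root of

$$\xi^3=(m_1m_2+m_1m_3+m_2m_3+m_1m_2m_3)\,\xi+2m_1m_2m_3\tag{9}$$

**Theorem 2**

A stationary core of order $(s_1,s_2,s_3)$ with $\rho(\mathbf C)\ge\xi^2$ realizes a global maximum of the leading-entry criterion on its orbit. For each number in $[1,\xi^2)$ there is a stationary core of the same order which has that leading-pair ratio and does not realize a global maximum.

The proof reduces the question to inequality (10) below. This inequality is known from the classification of calibrations on $\mathbb R^6$ [13,14], and without the term $\delta^2$ it appears as a necessary condition in Reference [15]. We include a short derivation of what is needed.

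*Proof*

Normalize to $c_{111}=1$ and let $\eta=\rho(\mathbf C)^{-1/2}$. Set

$$\alpha_1=\eta\sqrt{m_2m_3},\quad\alpha_2=\eta\sqrt{m_1m_3},\quad\alpha_3=\eta\sqrt{m_1m_2},\quad\delta=\eta\sqrt{m_1m_2m_3}$$

By (9), the condition $\rho(\mathbf C)\ge\xi^2$ is equivalent to

$$\alpha_1^2+\alpha_2^2+\alpha_3^2+\delta^2+2\alpha_1\alpha_2\alpha_3\le1\tag{10}$$

Let $\mathbf x_k$ be a unit vector whose first co-ordinate has modulus $u_k$, and put $v_k=(1-u_k^2)^{1/2}$. The moduli of the other co-ordinates add up to at most $\sqrt{m_k}\,v_k$. Using stationarity, we obtain

$$|\mathbf C(\mathbf x_1,\mathbf x_2,\mathbf x_3)|\le(u_2,v_2)\,M\,(u_3,v_3)^{\mathrm T},\qquad M=\begin{pmatrix}u_1&\alpha_2v_1\\\alpha_3v_1&\alpha_1u_1+\delta v_1\end{pmatrix}\tag{11}$$

Expanding $\det(I-M^{\mathrm T}M)=1-\|M\|^2+(\det M)^2$ with $u_1^2+v_1^2=1$ gives

$$\det(I-M^{\mathrm T}M)=v_1^2\Big[(1-\alpha_2^2)(1-\alpha_3^2)-\big((\alpha_1+\alpha_2\alpha_3)u_1+\delta v_1\big)^2\Big]$$

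The bracket is smallest when $(u_1,v_1)$ is proportional to $(\alpha_1+\alpha_2\alpha_3,\delta)$. Its value there is one minus the left-hand side of (10).

If (10) holds, the determinant is non-negative and

$$\|M\|^2\le1+\alpha_1^2+\alpha_2^2+\alpha_3^2+\delta^2\le2$$

Thus $I-M^{\mathrm T}M$ has non-negative trace and determinant, so $\|M\|_{\rm sp}\le1$. By (11), $\|\mathbf C\|_{\rm sp}=1$.

If (10) fails for some $\eta\le1$, take the stationary core with $c_{111}=1$ in which all entries not forced to vanish equal $\eta$. For $\mathbf x_k=(u_k,v_k/\sqrt{m_k},\dots,v_k/\sqrt{m_k})^{\mathrm T}$ there is equality in (11). At the minimizer of the bracket we have $v_1>0$, so the determinant is negative and $\|M\|_{\rm sp}>1$. As $M$ has non-negative leading singular vectors, $\|\mathbf C\|_{\rm sp}>1$. ■

For order (2,2,2), equation (9) is $\xi^3=4\xi+2$, which gives $\xi^2=4.903\ldots$. For order (3,3,3) it factorizes as $(\xi+4)(\xi^2-4\xi-4)=0$, which gives $\xi^2=12+8\sqrt2=23.31\ldots$. The values 5 and 25 indicated in Reference [3] are therefore valid, but not optimal.

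### 4.2. A threshold which does not depend on the order

The threshold $\xi^2$ grows with the order, because a rotation can collect many small entries into a large one. This dependence disappears if $c$ is compared with the largest entry on the orbit of the residual, that is, with $\|\mathbf R\|_{\rm sp}$. We state the result for a leading block of any order. For a single entry, its hypothesis is just stationarity. Throughout, $\gamma=\cos(\pi/2N)$.

**Theorem 3**

Suppose that all entries of $\mathbf C=\mathbf G+\mathbf R$ with exactly one index outside the leading block vanish. Put $g=\|\mathbf G\|_{\rm sp}$ and $\nu=\|\mathbf R\|_{\rm sp}$. Then

$$\|\mathbf C\|_{\rm sp}\le\max_{\pi/2N\le\varphi\le\pi/N}h(\varphi),\qquad h(\varphi)=g\Big(\frac{\cos\varphi}\gamma\Big)^N-\nu\cos N\varphi\tag{12}$$

For all $g,\nu>0$ and every order with all $s_k\ge2$, equality holds for some such array whose block is a single entry. The maximum in (12) equals $g$ if and only if $\nu\le g\tan(\pi/2N)$.

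In particular, a stationary core realizes a global maximum of the leading-entry criterion if

$$c^2\ge\cot^2(\pi/2N)\,\|\mathbf R\|_{\rm sp}^2$$

and this constant is best possible.

We reduce the theorem to a problem in one variable. For $\beta_1,\dots,\beta_N\in(0,\pi/2)$ with sum $\pi/2$, define

$$W(t)=\prod_k(1+t^2\sin^2\beta_k)^{1/2},\qquad\Psi(t)=\sum_k\arctan\big(\sqrt{1+t^2}\,\tan\beta_k\big)$$

On $[0,\infty)$, the function $\Psi$ increases strictly from $\pi/2$ towards $N\pi/2$. Part (i) of the next lemma is a weighted polynomial analogue of an inequality of Hörmander [16] for functions of exponential type.

**Lemma 2**

(i) Let $p$ be a real polynomial of degree at most $N$ with $p(0)=p'(0)=0$ and $|p|\le W$ on $\mathbb R$. Then $|p(t)|\le-W(t)\cos\Psi(t)$ for all $t>0$ with $\Psi(t)<\pi$.

(ii) For all $t\ge0$ one has $1/W(t)\le\big(\cos(\Psi(t)/N)/\gamma\big)^N$.

*Proof*

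(i) Consider

$$q(t)=-W(t)\cos\Psi(t)=-\operatorname{Re}\prod_k\big(\cos\beta_k+\mathrm i\sqrt{1+t^2}\,\sin\beta_k\big)$$

Only even powers of the square root contribute to the real part. So $q$ is an even polynomial of degree at most $N$. Since $q(0)=0$, it is divisible by $t^2$.

Let $K=\lfloor(N-1)/2\rfloor$ and define $0<t_1<\dots<t_K$ by $\Psi(t_j)=j\pi$. Then $q(\pm t_j)=(-1)^{j-1}W(t_j)$. Put $\omega(t)=\prod_j(t^2-t_j^2)$. Every polynomial $f$ of degree at most $N-2$ satisfies the interpolation formula

$$f(t)=\sum_{\zeta\in\{\pm t_1,\dots,\pm t_K\}}f(\zeta)\frac{\omega(t)}{(t-\zeta)\omega'(\zeta)}+[f]\,\omega(t)\tag{13}$$

where $[f]$ is the coefficient of $t^{2K}$ in $f$.

Fix $0<t<t_1$. Then $\omega(t)$ has sign $(-1)^K$, while $\omega'(t_j)=-\omega'(-t_j)$ has sign $(-1)^{K-j}$. Hence the fractions in (13) belonging to $\pm t_j$ both have sign $(-1)^{j-1}$.

For odd $N$ we have $[f]=0$. For even $N$ we have $[q/t^2]=(-1)^K\prod\sin\beta_k$, and the bound $|p|\le W$ at infinity gives $|[p/t^2]|\le\prod\sin\beta_k$.

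Thus every term of (13) is non-negative for $f=q/t^2$, and it bounds the modulus of the corresponding term for $f=p/t^2$. This proves $|p(t)|\le q(t)$.

(ii) Write $w=\sqrt{1+t^2}$ and $\psi_k=\arctan(w\tan\beta_k)$, and let $\bar\psi=\Psi/N$ be the mean of the $\psi_k$. Then $1/W=\prod(\cos\psi_k/\cos\beta_k)$. At $w=1$ we have $\psi_k=\beta_k$ and $\cos\bar\psi=\gamma$. It therefore suffices to show that

$$L(w)=\sum_k\log\cos\psi_k-N\log\cos\bar\psi$$

is non-increasing. From $w\,\mathrm d\psi_k/\mathrm dw=\sin\psi_k\cos\psi_k$ we get

$$wL'(w)=-\frac1{\cos\bar\psi}\sum_k\sin\psi_k\,\sin\Delta_k,\qquad\Delta_k=\psi_k-\bar\psi$$

We claim that $\sin\psi_k\sin\Delta_k\ge\Delta_k\sin\bar\psi$. For $\Delta_k\le0$ this follows from $\sin\psi_k\le\sin\bar\psi$ and $|\sin\Delta_k|\le|\Delta_k|$. For $\Delta_k>0$ it follows from

$$\sin\bar\psi=\sin(\psi_k-\Delta_k)\le\sin\psi_k\cos\Delta_k\quad\text{and}\quad\Delta_k\cos\Delta_k\le\sin\Delta_k$$

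As $\sum\Delta_k=0$, we conclude that $L'\le0$. ■

*Proof of Theorem 3*

We may assume that $\nu>0$ and, after bordering $\mathbf C$ by zeros, that $r_k<s_k$ for all $k$. Write arbitrary unit vectors as

$$\mathbf x_k=\cos\theta_k\,\mathbf u_k+\sin\theta_k\,\mathbf v_k,\qquad0\le\theta_k\le\pi/2$$

where $\mathbf u_k$ is a unit vector supported on the first $r_k$ co-ordinates and $\mathbf v_k$ is a unit vector supported on the others. By continuity it is enough to treat $0<\theta_k<\pi/2$.

The sum $\sum_k\arcsin(t^{-1}\tan\theta_k)$ exceeds $\pi/2$ at $t=\max_k\tan\theta_k$ and tends to zero as $t\to\infty$. Hence there are $t_*>0$ and $\beta_k\in(0,\pi/2)$ with $\sum\beta_k=\pi/2$ and $\tan\theta_k=t_*\sin\beta_k$. Define

$$p(t)=\nu^{-1}\mathbf R(\mathbf u_1+t\sin\beta_1\,\mathbf v_1,\dots,\mathbf u_N+t\sin\beta_N\,\mathbf v_N)$$

The definition of $\nu$ gives $|p|\le W$. Since $\mathbf R$ vanishes wherever at most one index is outside the block, $p(0)=p'(0)=0$. Moreover $\prod\cos\theta_k=1/W(t_*)$, so

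$$|\mathbf C(\mathbf x_1,\dots,\mathbf x_N)|\le\frac{g+\nu|p(t_*)|}{W(t_*)}$$

If $\Psi(t_*)<\pi$, the two parts of Lemma 2 bound this by $h(\Psi(t_*)/N)$. Otherwise part (ii) and $|p|\le W$ bound it by $h(\pi/N)$. This proves (12).

To obtain equality, let $\mathbf S$ be the symmetric array of order $(2,\dots,2)$ belonging to the homogeneous polynomial

$$\mathbf S(\mathbf x,\dots,\mathbf x)=-\operatorname{Re}\Big(\gamma x_1+\mathrm i\sqrt{(1-\gamma^2)x_1^2+x_2^2}\Big)^N$$

On the unit circle this equals $-\cos N\varphi$, where $\cos\varphi=\gamma x_1$. Its largest modulus there is one. By Banach's theorem [17], the spectral norm of a real symmetric array is attained with all $N$ vectors equal. Hence $\|\mathbf S\|_{\rm sp}=1$.

The polynomial vanishes at $(1,0)$ and is even in $x_2$, so all entries of $\mathbf S$ with at most one index 2 are zero. Thus $\mathbf C=g\,\mathbf e_1\otimes\dots\otimes\mathbf e_1+\nu\mathbf S$ satisfies the hypothesis. For this array $\mathbf C(\mathbf x,\dots,\mathbf x)=h(\varphi)$, and every $\varphi\in[\pi/2N,\pi/N]$ occurs. So equality holds in (12). Larger orders are reached by bordering with zeros.

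It remains to locate the maximum of $h$. We have

$$h(\pi/2N)=g,\qquad h'(\pi/2N)=N\big(\nu-g\tan(\pi/2N)\big)$$

Hence the maximum exceeds $g$ if $\nu>g\tan(\pi/2N)$. For the converse, write

$$h'(\varphi)=N\cos^{N-1}\varphi\,\sin\varphi\,\big(\nu D(\varphi)-g\gamma^{-N}\big)$$

where

$$D(\varphi)=\frac{\operatorname{Im}(1+\mathrm i\tan\varphi)^N}{\tan\varphi}=N\prod_{j=1}^{K}\Big(1-\frac{\tan^2\varphi}{\tan^2(j\pi/N)}\Big)$$

The last identity holds because both sides are polynomials of degree $2K$ in $\tan\varphi$ with the same zeros and the same constant term. On $(0,\pi/N]$ all factors are non-negative and decreasing. So if $h'(\pi/2N)\le0$, then $h'\le0$ on the whole interval, and the maximum is $g$. ■

For $N=3$, Theorem 3 gives $\|\mathbf G+\mathbf R\|_{\rm sp}\le1$ whenever $\|\mathbf G\|_{\rm sp}=1$, $\|\mathbf R\|_{\rm sp}\le1/\sqrt3$, and $\mathbf R$ is supported on entries with at least two indices outside the block. This is the improvement from $1/2$ to $1/\sqrt3$ conjectured in Reference [6]. For general $N$ and the same support condition, the admissible radius $2/(N(N-1))$ of Reference [5] is replaced by the exact value $\tan(\pi/2N)$.

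The theorem remains informative when its test fails. For $N=3$ and $y=\cos\varphi/\gamma$, one has $h=gy^3+\tfrac{3\sqrt3}2\nu(y-y^3)$. Maximizing over $y$ shows that a stationary three-way core with $\nu\ge|c|/\sqrt3$ satisfies the sharp bound

$$\|\mathbf C\|_{\rm sp}^2\le\frac{3\sqrt3\,\nu^3}{3\sqrt3\,\nu-2|c|}$$

This limits what a restart of the algorithm can gain. Any upper estimate may be inserted for $\nu$, for example the largest singular value of an unfolding of $\mathbf R$, because the right-hand side of (12) is non-decreasing in $\nu$.
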